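\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\bA}{\mathbf A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Hearing a network of spiking neurons\\[4pt]
\large Generic spectral rigidity of the noisy discrete time Integrate-and-Fire model}
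\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete time networks of leaky Integrate-and-Fire neurons with Gaussian noise, constant inputs and a common leak rate $0<\gamma<1$. The resonances of a network are the nonzero eigenvalues of its transition operator. We prove that, for every synaptic graph and almost every value of the parameters, the resonances determine the number of neurons, the graph, the leak rate, and the normalized inputs and synaptic weights. Uniqueness holds up to relabelling, among all networks that have no more parameters. If every neuron has a path to a given neuron, we prove that the autocorrelation function of that single neuron determines the network in the same sense. The proofs combine a trace formula with a functional transcendence theorem for Gaussian orthant probabilities. They establish uniqueness and do not give an efficient algorithm.
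\end{abstract}

\section{Introduction}

An electrode reports the spikes of a few cells, which belong to a much larger circuit. These recordings are commonly summarized by firing rates and pairwise correlations. Two losses of information thus separate the data from the circuit: most neurons are not observed, and the higher order statistics of the observed ones are discarded.

Each loss has been much discussed. Maximum entropy models built on pairs describe some recordings well \cite{schneidman,marre}, but their success need not extend to large populations \cite{roudi}. Unobserved neurons distort the interactions inferred between observed ones \cite{brinkman}. Behind these discussions lies a question of principle. How much of a network is determined by the pairwise correlations of a small part of it?

The question has a precise meaning in a model. We use the discrete time leaky Integrate-and-Fire network of Soula, Beslon and Mazet \cite{soula}, whose noisy version was studied by Cessac \cite{cessac}. Cessac stressed that its spike trains have unbounded memory. He analysed them with the thermodynamic formalism, in which a pairwise model appears as a severe truncation of a potential containing interactions of all orders. Later work related the coefficients of the potential to the synaptic weights \cite{cofre14} and studied correlations and linear response \cite{ampuero}; see \cite{review} for a survey. In this formalism, the decay rates and frequencies of correlations are eigenvalues of a transfer operator, called Ruelle--Pollicott resonances \cite{pollicott,ruelle}.

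Existing results on the inverse problem use richer data or recover less. Weights and graphs can be estimated when the relevant inputs or neurons are recorded \cite{paninski,duarte}. There are algorithms for fitting models with hidden units \cite{tyrcha}, and simulations show that simple spike statistics are informative about the connection probability of a random graph \cite{charitat}. For large asynchronous networks, Wakhloo and Mizera \cite{wakhloo} obtain the effective connection between two recorded cells from their correlations. Exact uniqueness theorems exist for deterministic networks whose response to every input is known \cite{albertini,fefferman}, and for generic finite hidden Markov models whose output law is known \cite{petrie,allman}. We know of no published theorem that recovers synapses between unrecorded spiking neurons from second order statistics.

In this paper we prove three such results on the model of \cite{cessac}. Fix any synaptic graph. The following statements hold for Lebesgue almost every choice of the leak rate, the inputs and the weights, self-weights included.
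\begin{enumerate}
\item The resonances determine the network. Any network with no more parameters and the same resonances is a relabelling of it (Theorem \ref{thm:spec}).
\item If every neuron has a path to neuron $i$ and a path to neuron $j$, every resonance other than $1$ is present in the correlation function of $i$ and $j$ (Theorem \ref{thm:vis}). The case $i=j$ is allowed.
\item This one correlation function therefore determines the network, among networks with no more parameters that satisfy the same path condition (Theorem \ref{thm:corr}).
\end{enumerate}
For example, the power spectrum of one neuron in a typical fully connected network of $N$ neurons is produced by no other network with at most $N$ neurons. It fixes all $N^2$ weights, hence the correlations of all orders between all neurons. There is no weak coupling or large size assumption. The first statement answers, for these networks, the question of Kac \cite{kac}, in the generic sense in which Wolpert answered it for Riemann surfaces \cite{wolpert}.

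The phenomenon is nonlinear. In a linear network $x(t+1)=Wx(t)+B(t)$, the power spectrum of a unit is a rational function with $O(N)$ coefficients, too few to determine $N^2$ weights.

The paper is organized as follows. Section \ref{sec:def} defines the model and writes the traces of its transition operator as sums of Gaussian orthant probabilities over periodic rasters. Section \ref{sec:ax} shows that infinitely many identities between such sums force coincidences between their arguments. Section \ref{sec:rig} deduces that the resonances determine the network. Section \ref{sec:stat} shows that one correlation function contains all the resonances and draws the statistical consequences.

\section{Definitions and preliminary results}\label{sec:def}

\subsection{Model definition}

\subsubsection{Dynamics}

The membrane potentials of $N$ neurons evolve according to
\begin{equation}\label{eq:V}
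V_i(t+1)=\gamma V_i(t)\bigl(1-\omega_i(t)\bigr)+\sum_{j=1}^N W_{ij}\,\omega_j(t)+I_i+\sigma_BB_i(t).
\end{equation}
Here $\omega_i(t)=1$ if $V_i(t)\ge\theta$ and $\omega_i(t)=0$ otherwise, $\sigma_B>0$, and the $B_i(t)$ are independent standard Gaussian variables. We write $\varphi$ and $\Phi$ for their density and distribution function, and $\cA=\{0,1\}^N$ for the set of spiking patterns.

Spikes cannot reveal the origin or the unit of voltage. We therefore put
\[
v_i=\frac{V_i-\theta}{\sigma_B},\qquad b_i=\frac{I_i-(1-\gamma)\theta}{\sigma_B},\qquad w_{ij}=\frac{W_{ij}-\gamma\theta\delta_{ij}}{\sigma_B}.
\]
Then $\omega_i=\one_{v_i\ge0}$, and \eqref{eq:V} becomes
\begin{equation}\label{eq:v}
v_i(t+1)=\gamma\min(v_i(t),0)+c_i(\omega(t))+B_i(t),\qquad c_i(a)=b_i+\sum_j w_{ij}a_j .
\end{equation}
Once $\theta$ and $\sigma_B$ are fixed, $(\gamma,b,w)$ and $(\gamma,I,W)$ determine each other.

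\subsubsection{Parameter space}

A \emph{graph} $G$ is a directed graph without loops on $\{1,\dots,N\}$, $N\ge1$. A \emph{network on $G$} is a point $\eta=(\gamma,p)$, with $0<\gamma<1$ and $p=(b,w)$, such that $w_{ij}=0$ whenever $i\ne j$ and $j\to i$ is not an edge. The diagonal entries $w_{ii}$ are free, and a weight on an edge may vanish. Networks on $G$ form the set
\[
\Theta_G=(0,1)\times\R^{d-1},\qquad d=d(G)=1+2N+\#\{\text{edges}\}.
\]
``Almost every'' refers to Lebesgue measure on $\Theta_G$. A \emph{relabelling} is a map $\Theta_G\to\Theta_{G'}$ induced by a graph isomorphism $G\to G'$. We use the same word for the image of a network under such a map.

\subsection{The transition operator}

The process $v(t)$ is a Markov chain on $\R^N$, with transition operator
\[
Pf(x)=\int k(x,y)f(y)\,dy,\qquad k(x,y)=\prod_i\varphi\bigl(y_i-\gamma\min(x_i,0)-c_i(\omega(x))\bigr).
\]
This formula makes sense for complex parameters as well, and $P1=1$. Left eigenvectors are regarded as linear functionals.

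\begin{proposition}\label{prop:op}
Fix $0<\gamma_*<1$, and let $\nu=1-\gamma_*^2$ and $H=L^2(\R^N,e^{-\nu|x|^2/2}dx)$. There is a connected open set $\Delta\subset\C$ containing $[0,\gamma_*]$ such that $\eta\mapsto P$ is holomorphic from $\Delta\times\C^{d-1}$ to the trace class operators on $H$, and
\begin{equation}\label{eq:cyc}
T_n(\eta):=\tr P^n=\int\prod_{t\in\Z/n\Z}k\bigl(v(t),v(t+1)\bigr)\,dv,\qquad n\ge1 .
\end{equation}
For real $p$ and $0\le\gamma\le\gamma_*$, the eigenvalue $1$ is algebraically simple and the rest of the spectrum lies in the open unit disc. The corresponding left eigenvector is the unique invariant probability $\pi$.
\end{proposition}

\begin{proof}
Multiplication by $e^{-\nu|x|^2/4}$ maps $H$ isometrically onto $L^2(\R^N)$. It conjugates $P$ to $\sum_{a\in\cA}\one_{\omega=a}K_a$, where the kernel of $K_a$ is the exponential of a quadratic polynomial. In coordinate $i$, with $\tilde\gamma=\gamma(1-a_i)$, the quadratic part is
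\[
-\tfrac12\Bigl[(1-\tfrac\nu2)y^2-2\tilde\gamma xy+(\tilde\gamma^2+\tfrac\nu2)x^2\Bigr].
\]
For $\gamma\in[0,\gamma_*]$ the form in brackets has determinant $\frac\nu2(1-\tilde\gamma^2-\frac\nu2)>0$. Its real part thus stays positive definite on a neighbourhood $\Delta$. So the kernel of $K_a$ is a Schwartz function depending holomorphically on $\eta$. Expanding it in Hermite functions gives the first assertion and \eqref{eq:cyc}.

For real parameters $P$ is compact with a strictly positive kernel. By Jentzsch's theorem \cite[Ch.~V, \S6]{schaefer}, its spectral radius is an algebraically simple, strictly dominant eigenvalue with a positive left eigenvector. Pairing this vector with $1$ shows that the radius is $1$. Every invariant probability has a positive density, so there is only one.
\end{proof}

\begin{definition}
The \emph{resonances} of a network are the nonzero eigenvalues of $P$, counted with algebraic multiplicity. Its \emph{correlation functions} are the stationary covariances
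\[
C_{ij}(n)=\mathrm{Cov}\bigl(\omega_i(0),\omega_j(n)\bigr)=\pi(\omega_iP^n\omega_j)-\pi(\omega_i)\pi(\omega_j),\qquad n\ge0 .
\]
\end{definition}

The inverses of the resonances are the zeros of the Fredholm determinant $D(\eta,z)=\det(1-zP)$. Knowing them is equivalent to knowing all the traces $T_n$ \cite[Ch.~3]{simon}. In particular they do not depend on $\gamma_*$. The functions $T_n$ and $C_{ij}(n)$ are real analytic on $\Theta_G$.

\medskip\noindent\textbf{Remark.} The explicit potential of \cite{cessac} is obtained by treating $V(t+1)$ as Gaussian given the past spikes. For $\gamma>0$ this is an approximation, since knowing that a neuron did not fire truncates the law of its potential. We do not use that potential. Everything below concerns the exact dynamics \eqref{eq:V}.

\subsection{The trace formula}

Write $[n]=\sum_{k<n}\gamma^k$ and $s_n=s_n(\gamma)=\bigl(\sum_{k<n}\gamma^{2k}\bigr)^{1/2}$, where $k$ starts at $0$.

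\begin{definition}
A \emph{margin} of neuron $i$ of \emph{length} $n$ is a function on $\Theta_G$ of the form
\begin{equation}\label{eq:margin}
\ell=\frac1{s_n}\sum_{k=0}^{n-1}\gamma^kc_i(a^k),\qquad a^0,\dots,a^{n-1}\in\cA,\quad a^k_i=0\ \text{ for }k\le n-2 .
\end{equation}
We set $\epsilon(\ell)=2a^{n-1}_i-1$.
\end{definition}

When $\epsilon(\ell)=1$, these are, up to sign, the normalized distances to threshold that appear in \cite{cessac}. The coefficient of $b_i$ in $\ell$ is $[n]/s_n$, which is positive and tends to $\sqrt n$ as $\gamma\to1$. The coefficient of $w_{ii}$ is $a_i^{n-1}\gamma^{n-1}/s_n$. Hence the function $\ell$ determines $i$, $n$ and $\epsilon(\ell)$, and $-\ell$ is not a margin.

For a positive definite correlation matrix $R$, let $\Psi_R$ be the distribution function of a centred Gaussian vector with covariance $R$. All its first partial derivatives are strictly positive.

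\begin{proposition}\label{prop:trace}
We have
\begin{equation}\label{eq:trace}
T_n=\sum_{\omega\in\cA^{\Z/n\Z}}J_\omega\,\Psi_{R_\omega}(x^\omega),
\end{equation}
where $J_\omega>0$ and $R_\omega$ depend on $\eta$ only through $\gamma$. Each of the $nN$ entries of $x^\omega$ is, up to sign, a margin of length at most $n$. Every margin $\ell$ of length exactly $n$ occurs in \eqref{eq:trace}, and always with the sign $\epsilon(\ell)$.
\end{proposition}

\begin{proof}
Split \eqref{eq:cyc} according to the periodic raster $\omega$, that is, according to the orthant containing $v$. For fixed $\omega$, the affine map
\[
B_i(t)=v_i(t+1)-\gamma(1-\omega_i(t))v_i(t)-c_i(\omega(t))
\]
is invertible, and its linear part depends only on $\gamma$. The contribution of $\omega$ is the Jacobian $J_\omega$ times the probability that $v$ lies in the orthant when $B$ is standard Gaussian.

Given $(i,t)$, let $m$ be the least integer in $[1,n]$ with $\omega_i(t-m)=1$, and let $m=n$ if there is none. Then
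\[
v_i(t)=\sum_{k<m}\gamma^k\bigl[c_i(\omega(t-1-k))+B_i(t-1-k)\bigr],
\]
with an extra factor $(1-\gamma^n)^{-1}$ in the second case. The mean of $v_i(t)$ divided by its standard deviation is therefore the margin $\ell$ of length $m$ with $a^k=\omega(t-1-k)$. This gives \eqref{eq:trace} with $x^\omega_{i,t}=(2\omega_i(t)-1)\ell$.

If $m=n$, periodicity gives $\omega(t)=a^{n-1}$, so the sign is $\epsilon(\ell)$. Conversely, the patterns in \eqref{eq:margin} define a periodic raster in which $\ell$ occurs.
\end{proof}

\section{Relations between Gaussian orthant probabilities}\label{sec:ax}

Two families of networks with the same resonances give infinitely many identities between sums of the form \eqref{eq:trace}. We show here that, with finitely many exceptions, the arguments in such identities must cancel one by one. The method is that of Ax \cite{ax}, in the formulation by connection forms of Bl\'azquez-Sanz, Casale, Freitag and Nagloo \cite{bcfn}. The general theorem of \cite{bcfn} assumes a sparse Galois group, a condition that tori fail. Our exponentials give rise to tori, so we include a full proof.

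\subsection{Setting and notations}

Let $\cX$ be a finite dimensional real space of analytic functions on an open interval containing $0$. Let $\cX^+$ contain exactly one of $\ell$ and $-\ell$ for each nonconstant $\ell\in\cX$. Let $K$ be the field of meromorphic germs at $0$, with the usual derivation $\partial$. Its field of constants is $\C$.

Let $\Omega$ be the $K$-space of K\"ahler differentials of $K$ over $\C$. In this section $d$ denotes the K\"ahler differential, extended to the exterior algebra. Let $\iota$ be contraction with $\partial$, and let $L=\iota d+d\iota$, so that $L(f\beta)=(\partial f)\beta+fL\beta$. We use three standard facts \cite{ax}.
\begin{itemize}
\item[(A1)] The $K$-span of $du_1,\dots,du_m$ has dimension $\operatorname{tr.deg}_\C\C(u_1,\dots,u_m)$.
\item[(A2)] In $\Omega$, or in a quotient by an $L$-stable subspace, elements killed by $L$ that are independent over $\C$ are independent over $K$. (Apply $L$ to a shortest relation with a coefficient equal to $1$.)
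\item[(A3)] If $du/u+dv=0$, then $u$ and $v$ are constant. (Otherwise, by (A1), they are functions on an algebraic curve, where $du/u$ has a nonzero residue and $dv$ has none.)
\end{itemize}

For $\ell\in\cX^+$ put
\[
e_\ell=\varphi(\ell),\qquad\tau_\ell=\frac{de_\ell}{e_\ell}+\ell\,d\ell,\qquad\beta_\ell=d\bigl(\Phi(\ell)\bigr)-e_\ell\,d\ell-\Phi(\ell)\,\tau_\ell .
\]
Direct computation gives
\begin{equation}\label{eq:forms}
\iota\tau_\ell=\iota\beta_\ell=0,\qquad d\tau_\ell=0,\qquad d\beta_\ell=\tau_\ell\wedge\beta_\ell .
\end{equation}
Hence $L\tau_\ell=L\beta_\ell=0$. Let $\cT$ be the $K$-span of the $\tau_\ell$. Then $L\cT\subset\cT$ and $d\cT\subset\cT\wedge\Omega$.

\subsection{Error functions are independent}

\begin{lemma}\label{lem:erf}
No nontrivial linear combination of the $\beta_\ell$ with constant coefficients lies in $\cT$.
\end{lemma}

\begin{proof}
Let $\beta=\sum c_\ell\beta_\ell\in\cT$ have minimal nonempty support. By (A2), $\beta$ is a constant combination of the $\tau_\ell$, so it is closed. By \eqref{eq:forms},
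\begin{equation}\label{eq:wedge}
\sum c_\ell\,\tau_\ell\wedge\beta_\ell=0 .
\end{equation}
By (A2) again, any $\C$-linear functional $\mu$ on the $\C$-span of the $\tau_\ell$ extends $K$-linearly to $\Omega$. Contracting \eqref{eq:wedge} with $\mu$ gives $\sum c_\ell\,\mu(\tau_\ell)\beta_\ell\in\cT$. By minimality $\mu(\tau_\ell)$ is constant on the support. So all the $\tau_\ell$ on the support equal one form $\tau$, which is nonzero by (A3).

Fix $\ell_1$ in the support and put $q=\ell_1^2$, $e=e_{\ell_1}$. By (A3), $\ell^2=q+k_\ell$ on the support, with constants $k_\ell$. These are distinct by the choice of $\cX^+$. Equation \eqref{eq:wedge} now reads $\tau\wedge\beta=0$, so $\beta=k\tau$ with $k\in\C$ by (A2). Set
\[
u=\frac1e\Bigl(k+\sum c_\ell\Phi(\ell)\Bigr),\qquad f=\sum c_\ell\exp(-k_\ell/2)\,\ell .
\]
The equation $\beta=k\tau$ becomes $du=df+\frac12u\,dq$. By (A1), $u$ is algebraic over $\C(q)$, and $du/dq-u/2=df/dq$.

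Take a finite Galois extension of $\C(q)$ containing $u$ and the $\ell$ of the support. Its group commutes with $d/dq$ and acts on the $\ell=\sqrt{q+k_\ell}$ by distinct characters. Averaging the equation against the character of $\ell_1$ yields a solution $\ell_1F(q)$, with $F$ rational and
\[
2qF'+(1-q)F=c_{\ell_1}\ne0 .
\]
A pole of $F$ away from $0$ would give a pole of higher order on the left. A pole of order $m$ at $0$ would survive with the factor $1-2m$. So $F$ is a polynomial, and the left side is zero or has positive degree. This is a contradiction.
\end{proof}

\subsection{The differential system of an orthant probability}

Consider one term $\Psi_R(x)$ with $R$ constant and $x\in\cX^m$. Let $X$ be centred Gaussian with covariance $R$. For $S\subset\{1,\dots,m\}$ and $k\notin S$, put
\[
Y_S=\mathbb P\bigl(X_j\le x_j\ \forall j\notin S\mid X_S=x_S\bigr),\qquad
\ell_{S,k}=\frac{x_k-\mathbb E[X_k\mid X_S=x_S]}{\sqrt{\mathrm{Var}(X_k\mid X_S)}}\in\cX .
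\]
Then $Y_\emptyset=\Psi_R(x)$, $(\partial_k\Psi_R)(x)=\varphi(x_k)Y_{\{k\}}$, and
\[
\partial Y_S=\sum_{k\notin S}\varphi(\ell_{S,k})\,\partial\ell_{S,k}\,Y_{S\cup\{k\}} .
\]
Let $\bA$ be the strictly triangular matrix whose $(S,S\cup\{k\})$ entry is $\varphi(\ell_{S,k})\,d\ell_{S,k}\in\Omega$, the other entries being zero. Thus $\partial Y=(\iota\bA)Y$.

We have $\bA\wedge\bA=0$. Indeed, write $y_k$ for the numerator of $\ell_{S,k}$. The $(S,S\cup\{j,k\})$ entry of $\bA\wedge\bA$ is the conditional density of $(X_j,X_k)$ at $(x_j,x_k)$ times $dy_j\wedge dy_k+dy_k\wedge dy_j$.

For finitely many terms we take the direct sum of these systems. Grouping equal and opposite arguments gives a finite sum
\[
\bA=\sum_{\ell\in\cX^+}e_\ell\,d\ell\;E_\ell
\]
with constant strictly triangular matrices $E_\ell$. Let $\fg$ be the complex nilpotent Lie algebra they generate, and let $\cU=\exp\fg$, a unipotent algebraic group. The solution of $\partial Q=(\iota\bA)Q$, $Q(0)=1$, takes values in $\cU$, and $Y=QY(0)$. Let $\cV\subset\cU$ be the Zariski closure of the image of $Q$. It is irreducible because $Q$ is analytic.

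\begin{lemma}\label{lem:codim}
The codimension of $\cV$ in $\cU$ is at most $\dim\cX$.
\end{lemma}

\begin{proof}
Let $\Xi=Q^{-1}(dQ-\bA Q)\in\fg\otimes\Omega$. Then $\iota\Xi=0$. Since $\bA\wedge\bA=0$,
\begin{equation}\label{eq:MC}
d\Xi+\Xi\wedge\Xi=-Q^{-1}(d\bA)Q=-\sum_\ell e_\ell\,\tau_\ell\wedge d\ell\;Q^{-1}E_\ell Q .
\end{equation}
Contracting with $\partial$ gives $L\Xi\in\fg\otimes\cT$.

Let $\fh\subset\fg$ be the annihilator of $\{\xi\in\fg^*:\xi(\Xi)\in\cT\}$, with basis $(H_j)$. Modulo $\cT$ we have $\Xi=\sum H_j\otimes\Xi_j$, where the $\Xi_j\in\Omega/\cT$ are independent over $\C$ and killed by $L$. By (A2) they are independent over $K$. If $\xi$ vanishes on $\fh$, applying it to \eqref{eq:MC} gives
\[
\sum_{j<k}\xi([H_j,H_k])\,\Xi_j\wedge\Xi_k=0\quad\text{in }\textstyle\bigwedge^2(\Omega/\cT).
\]
Hence $\fh$ is a Lie subalgebra.

Suppose $\fh\ne\fg$. Since $\fg$ is nilpotent, some $\xi\ne0$ vanishes on $\fh+[\fg,\fg]$. The numbers $c_\ell=\xi(E_\ell)$ are not all zero, and
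\[
\xi(\Xi)=d\bigl(\xi(\log Q)\bigr)-\sum c_\ell e_\ell\,d\ell\in\cT .
\]
Applying $\iota$ shows that $\xi(\log Q)-\sum c_\ell\Phi(\ell)$ is constant. Thus $\sum c_\ell\beta_\ell\in\cT$, contrary to Lemma \ref{lem:erf}.

So $\fh=\fg$, and $\Xi$ has $\dim\cU$ components that are independent over $K$. They lie in the span of $d\cX$ and of the differentials of the entries of $Q$. By (A1), $\dim\cU\le\dim\cX+\dim\cV$.
\end{proof}

\subsection{All but finitely many arguments must cancel}

\begin{proposition}\label{prop:ax}
Suppose we are given a sequence of identities, each of the form
\[
\sum_qc_q\,\Psi_{R_q}(x^q)=0 ,
\]
where the sum is finite, $c_q$ and $R_q$ are constant, and the entries of $x^q$ lie in $\cX$. There is a finite set $\cF=-\cF\subset\cX$ such that, for each of the identities and each nonconstant $\ell\in\cX\setminus\cF$,
\begin{equation}\label{eq:cancel}
\sum_{(q,k):\,x^q_k=\ell}c_q\,(\partial_k\Psi_{R_q})(x^q)=\sum_{(q,k):\,x^q_k=-\ell}c_q\,(\partial_k\Psi_{R_q})(x^q).
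\end{equation}
\end{proposition}

\begin{proof}
Build $\cU_n$, $Q_n$ and $\cV_n$ from all terms of the first $n$ identities. For $n\ge m$, forgetting blocks gives a surjective homomorphism $\cU_n\to\cU_m$ sending $Q_n$ to $Q_m$. Its kernel is unipotent, hence connected. The preimage of $\cV_m$ is therefore irreducible. It has the same codimension as $\cV_m$ and contains $\cV_n$.

Thus the codimension of $\cV_n$ is nondecreasing in $n$, and it is bounded by Lemma \ref{lem:codim}. There is an $m$ such that $\cV_n$ is the full preimage of $\cV_m$ for all $n\ge m$. Let $\cF$ consist of the functions $\pm\ell_{S,k}$ from the first $m$ identities.

Let $n\ge m$ and $\ell\in\cX^+\setminus\cF$. Then $\exp(tE_\ell)$ lies in the kernel of $\cU_n\to\cU_m$, so left multiplication by it preserves $\cV_n$. Each of the first $n$ identities has the form $c\cdot Q_nY(0)=0$ with a constant row vector $c$. This linear equation holds on all of $\cV_n$, so $c\cdot\exp(tE_\ell)Y=0$ for all $t$. Hence $c\cdot E_\ell Y=0$. Multiplying by $e_\ell$ gives \eqref{eq:cancel}.
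\end{proof}

\section{The resonances determine the network}\label{sec:rig}

\subsection{Isospectral maps are relabellings}

\begin{proposition}\label{prop:rig}
Let $g$ be an analytic diffeomorphism from a connected open set $U\subset\Theta_G$ onto an open subset of $\Theta_{G'}$. If $T_n\circ g=T_n$ for all $n$, then $g$ is the restriction of a relabelling.
\end{proposition}

\begin{proof}
A prime marks the coordinates and margins of $g(\eta)$, regarded as functions on $U$. Consider the polynomials with rational coefficients in the coordinates of $\eta$ and $g(\eta)$, in the $1/s_n(\gamma)$ and $1/s_n(\gamma')$, and in the first partial derivatives of all these functions. They form a countable family. Choose $\eta^0\in U$ at which none of them vanishes unless it vanishes identically. In particular, two margins that agree up to sign at $\eta^0$ do so on $U$.

\medskip\noindent\emph{Step 1: matching the margins.}
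Call a margin, primed or not, \emph{frozen} if its differential at $\eta^0$ lies in the span of $d\gamma$ and $d\gamma'$. Two distinct unprimed margins of the same length are nonproportional linear forms in $p$: they either involve disjoint variables or have the same nonzero coefficient of $b_i$. So at most one unprimed margin of each length is frozen. If $d\gamma\wedge d\gamma'=0$, no margin is frozen.

The map $(\gamma,\gamma')$ has constant rank near $\eta^0$, and $d\ge3$. Choose an analytic curve through $\eta^0$ in its level set, whose tangent is not annihilated by the differential of any unfrozen margin. On this curve $\gamma$ and $\gamma'$ are constant, and all margins lie in the span $\cX$ of the coordinates of $p$ and $p'$. By Proposition \ref{prop:trace}, we may apply Proposition \ref{prop:ax} to the identities $T_n-T_n\circ g=0$. Only finitely many margins restrict to elements of the resulting set $\cF$.

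Let $\ell$ be an unfrozen margin of length $n$ whose restriction is not in $\cF$. In $T_n$ it occurs only with the sign $\epsilon(\ell)$, and no other unprimed margin restricts to $\pm\ell$. The terms of $T_n$ thus contribute a strictly positive amount to one side of \eqref{eq:cancel} and nothing to the other. So $T_n\circ g$ must contribute too. Hence $\ell=\pm\ell'$ on the curve, and therefore on $U$, for a primed margin $\ell'$ of length $n'\le n$.

The same argument applies to $\ell'$. It shows that $\pm\ell'$ is an unprimed margin of length at most $n'$, which must be $\ell$. So $n'=n$. We conclude that for large $n$ every unfrozen margin of length $n$ on one side is, up to sign, a margin of length $n$ on the other.

\medskip\noindent\emph{Step 2: no margin is frozen.}
There are at least two unprimed margins of each length, and $s_n\ell$ is a nonzero polynomial in $\eta$. By Step 1, for all large $n$ the ratio $s_n(\gamma)/s_n(\gamma')$ lies in the finitely generated field $\C(\eta,g(\eta))$.

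Suppose $d\gamma\wedge d\gamma'\not\equiv0$. Then $\gamma$ and $\gamma'$ are algebraically independent. The polynomials $s_n^2$ are squarefree and have different zero sets, so the elements $s_n^2(\gamma)/s_n^2(\gamma')$ are distinct modulo squares in $\C(\gamma,\gamma')$. Their square roots generate an infinite algebraic extension. This is impossible inside a finitely generated field.

So no margin is frozen. For large $n$, the set $\Pi_n$ of all $\pm\ell$ of length $n$ equals its primed counterpart.

\medskip\noindent\emph{Step 3: matching the neurons.}
Use $m_i=2b_i+\sum_{l\ne i}w_{il}$ as a coordinate in place of $b_i$, and put
\[
\cE_{i,n}=\frac1{s_n}\Bigl\{\,[n]m_i+\gamma^{n-1}w_{ii},\quad\gamma^{n-1}w_{ii},\quad\gamma^kw_{il}\ \ (l\to i,\ 0\le k<n)\Bigr\}.
\]
The elements of $\bigcup_i\cE_{i,n}$ are linearly independent functions. By \eqref{eq:margin}, the signed margins of neuron $i$ of length $n$ form the set
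\[
\Pi_{i,n}=\Bigl\{\tfrac12\sum_{e\in\cE_{i,n}}\pm e\Bigr\}.
\]
This is the vertex set of a parallelepiped with edge vectors $\pm\cE_{i,n}$.

We claim that for large $n$ the partition $\Pi_n=\bigcup_i\Pi_{i,n}$ agrees with the primed one. Consider the equivalence relation on $\Pi_n$ generated by belonging to a common minimal linearly dependent subset. Each class lies in one $\Pi_{i,n}$. If $i$ has an incoming edge, then $\#\cE_{i,n}\ge3$ and the four vertices of each two dimensional face are minimally dependent. So $\Pi_{i,n}$ is a single class, with at least eight elements.

If $i$ has no incoming edge, $\Pi_{i,n}$ consists of two classes $\{\pm\ell\}$. At $\eta^0$, both values $|\ell|$ tend to $|b_i|\sqrt{(1+\gamma)/(1-\gamma)}$, and these limits differ for different $i$. The same holds on the primed side. For large $n$, two such classes therefore belong to the same neuron, on either side, exactly when their values are closer than a fixed small number. This proves the claim.

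It follows that $N'=N$. After relabelling $G'$, there are infinitely many $n$ such that
\begin{equation}\label{eq:edges}
\pm\cE_{i,n}=\pm\cE'_{i,n}\qquad\text{for all }i .
\end{equation}

\medskip\noindent\emph{Step 4: $g$ is linear.}
At $\eta^0$, the least absolute value of an element of $\cE_{i,n}$ lies between two positive constants times $\gamma^n$. So $\gamma'=\gamma$ at $\eta^0$, hence on $U$, and we may cancel $s_n$ in \eqref{eq:edges}.

The first two elements of $s_n\cE_{i,n}$ are different functions for different $n$. So for each edge $l\to i$ of $G'$ we must have $w'_{il}=\pm\gamma^kw_{i\bar l}$ for some $k\ge0$ and some edge $\bar l\to i$ of $G$. The symmetric statement also holds, which forces $k=0$ and makes $l\mapsto\bar l$ a bijection for each $i$.

Remove these elements and their multiples by powers of $\gamma$ from \eqref{eq:edges}. Two elements remain on each side, up to sign, and for large $n$ they are distinguished by their size at $\eta^0$. Therefore
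\[
[n]m'_i+\gamma^{n-1}w'_{ii}=\epsilon_i\bigl([n]m_i+\gamma^{n-1}w_{ii}\bigr)
\]
for two values of $n$ with the same sign $\epsilon_i$. This gives $(m'_i,w'_{ii})=\epsilon_i(m_i,w_{ii})$. Thus $g$ extends to a linear map fixing $\gamma$. The identity $T_1\circ g=T_1$ extends to $\Theta_G$ by analyticity, and to $\gamma=0$ by continuity.

\medskip\noindent\emph{Step 5: signs and positions.}
At $\gamma=0$,
\[
T_1=\sum_{a\in\cA}\prod_i\Phi\bigl((2a_i-1)c_i(a)\bigr),\qquad c_i(a)=\frac{m_i}2+w_{ii}a_i+\sum_{l\ne i}w_{il}\bigl(a_l-\tfrac12\bigr).
\]
When the off-diagonal weights vanish, $T_1=\prod_it_i$ with $t_i=\Phi(-m_i/2)+\Phi(m_i/2+w_{ii})$. The number $t_i-1$ has the sign of $w_{ii}$. Taking a single nonzero $w_{ii}$ gives $\epsilon_i=1$.

Still at zero off-diagonal weights, and with the $m_k$ and $w_{kk}$ held fixed,
\[
\frac{\partial\log T_1}{\partial w_{il}}=\frac{\varphi(m_i/2+w_{ii})-\varphi(m_i/2)}{t_i}\cdot\frac{\Phi(m_l/2+w_{ll})-\Phi(-m_l/2)}{2t_l}.
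\]
The first factor is not identically zero. The second is a nonconstant function of $(m_l,w_{ll})$ alone. So $w'_{il}=\pm w_{i\bar l}$ is compatible with $T_1\circ g=T_1$ only if $\bar l=l$ and the sign is $+$. After the relabelling of Step 3, $g$ is the identity.
\end{proof}

\subsection{From local maps to global uniqueness}

\begin{lemma}\label{lem:gen}
Consider a countable collection of pairs $(G,F)$, where $F$ is a sequence of analytic functions on $\Theta_G$. Suppose that, for any two pairs $(G,F)$ and $(G',F')$, equal or not, every analytic diffeomorphism $g$ between connected open sets with $F'\circ g=F$ is the restriction of a relabelling. Then each pair $(G,F)$ has the following properties.
\begin{itemize}
\item[(a)] Some $d(G)$ of the functions in $F$ have a Jacobian determinant that is not identically zero.
\item[(b)] For almost every $\eta\in\Theta_G$, if $d(G')\le d(G)$ and $F'(\eta')=F(\eta)$, then $\eta'$ is a relabelling of $\eta$.
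\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose the maximal rank of $dF$ is $r<d$. Near a point of maximal rank, complete $r$ of the functions to a chart. No function in $F$ depends on the remaining coordinates. Small translations in one of them give infinitely many local diffeomorphisms preserving $F$, whereas there are finitely many relabellings.

(b) Fix $(G',F')$. Let $Z$ be the set of $(\eta,\eta')$ with $F(\eta)=F'(\eta')$, with the graphs of the relabellings removed. It is an analytic subset of an open set, hence a countable union of analytic submanifolds. Suppose its projection to $\Theta_G$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. So $Z$ contains the graph of an analytic map $g$ defined on an open set.

The Jacobian in (a) is nonzero on a dense set, and $F'\circ g=F$. Hence $dg$ is injective somewhere. Since $d(G')\le d(G)$, the map $g$ is a local diffeomorphism there, and so a relabelling. This contradicts the definition of $Z$.
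\end{proof}

Applying Lemma \ref{lem:gen} with $F=(T_n)_{n\ge1}$, which Proposition \ref{prop:rig} allows, we obtain the first main result.

\begin{theorem}\label{thm:spec}
Let $G$ be any graph. For almost every $\eta\in\Theta_G$ the following holds. If $d(G')\le d(G)$ and $\eta'\in\Theta_{G'}$ has the same resonances as $\eta$, then $\eta'$ is a relabelling of $\eta$.
\end{theorem}

\noindent\textbf{Comments.} The competitor $\eta'$ is not assumed to be generic. If $G$ is the complete graph on $N$ neurons, it ranges over all networks with at most $N$ neurons.

If both networks lie outside the exceptional sets of their graphs, no condition on sizes is needed. One applies the theorem to the network with more parameters.

\section{Raster plot statistics}\label{sec:stat}

We now show that resonances can be read from spikes. Call $(G,i,j)$ \emph{admissible} if every neuron has a directed path, possibly of length zero, to $i$ and one to $j$. In a strongly connected graph every pair $i,j$ is admissible.

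A resonance could fail to appear in $C_{ij}$ because its amplitude vanishes. We exclude this near an uncoupled network by perturbation theory \cite{kato}. There are infinitely many resonances, so we must also show that a missing one can be followed to the uncoupled network without escaping to $0$. For this we sort resonances by their order in $\gamma$, much as Newton polygons are used in $p$-adic Fredholm theory \cite{serre}. Parameters are complex until Theorem \ref{thm:vis}, and ``simple'' means algebraically simple.

\subsection{Resonances at small leak}

\subsubsection{Expansion of the determinant}

Let $\alpha\in\{*,0,1,2,\dots\}^N$, where $*$ stands for a spike, and let $|\alpha|$ be the sum of its integer entries. Put $f_*=\one_{x\ge0}$, $f_k=x^k\one_{x<0}$ and $f_\alpha=\bigotimes_if_{\alpha_i}$. Expanding the kernel in $\gamma$ gives
\[
Pf=\sum_\alpha\gamma^{|\alpha|}\,\mu_\alpha(f)\,f_\alpha .
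\]
The functional $\mu_\alpha$ has density $\prod_i\frac1{k_i!}\partial_c^{k_i}\varphi(y_i-c)|_{c=c_i(a)}$. Here $(a_i,k_i)=(1,0)$ if $\alpha_i=*$, and $(a_i,k_i)=(0,\alpha_i)$ otherwise.

In one variable, $\|f_k\|\le C^{k+1}\sqrt{k!}$. Cauchy's estimate on a circle of radius $\sqrt k$ bounds the dual norm of $\frac1{k!}\partial_c^k\varphi(\cdot-c)$ by $C^{k+1}/\sqrt{k!}$. So, with a new constant, $\|f_\alpha\|\,\|\mu_\alpha\|\le C^{|\alpha|+1}$ locally uniformly in $p$. With $M_{\alpha\beta}=\mu_\alpha(f_\beta)$, we get for small $|\gamma|$
\begin{equation}\label{eq:det}
D(\eta,z)=\sum_{S\text{ finite}}(-z)^{\#S}\,\gamma^{\sum_{\alpha\in S}|\alpha|}\det M_S,\qquad|\det M_S|\le\prod_{\alpha\in S}C^{|\alpha|+1}.
\end{equation}
Let $S_k=\{\alpha:|\alpha|\le k\}$ and $\delta_k(p)=\det M_{S_k}$, an entire function of $p$.

\begin{lemma}\label{lem:level}
Suppose $\delta_k\ne0$ on a compact set of values of $p$. For all small $\gamma\ne0$ and all $p$ in this set, $D$ has no zero on the circle $|z|=|\gamma|^{-k-1/2}$ and exactly $\#S_k$ zeros inside it.
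\end{lemma}

\begin{proof}
On the circle, the power of $|\gamma|$ in the term $S$ of \eqref{eq:det} exceeds that in the term $S_k$ by $\sum_{\alpha\in S\triangle S_k}\bigl||\alpha|-k-\frac12\bigr|$. Relative to the term $S_k$, the sum of all other terms is thus at most a constant times
\[
\prod_\alpha\Bigl(1+C^{|\alpha|+1}|\gamma|^{\left||\alpha|-k-1/2\right|}\Bigr)-1=O(|\gamma|^{1/2}).
\]
Rouch\'e's theorem concludes.
\end{proof}

\subsubsection{An isolated neuron}

Let $N=1$, with parameters $(b,w)$. At $\gamma=0$ we have $D=(1-z)(1-\kappa_0z)$, where $\kappa_0=\delta_0=\Phi(b+w)-\Phi(b)$. For $k\ge1$, substitute $z=\gamma^{-k}\zeta$ in \eqref{eq:det}. The terms $S_{k-1}$ and $S_k$ dominate, and their sum is proportional to $\delta_{k-1}-\zeta\delta_k$. Thus, near a real point where these minors do not vanish, $P$ has the eigenvalues $\lambda_*=1$ and
\begin{equation}\label{eq:lam}
\lambda_k=\gamma^k\bigl(\kappa_k+o(1)\bigr),\qquad\kappa_k=\delta_k/\delta_{k-1}\quad(k\ge1),
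\end{equation}
together with $\lambda_0=\kappa_0+o(1)$. For each $k$ the estimate is uniform in a complex neighbourhood of $(b,w)$, so it can be differentiated. We set $\kappa_*=1$.

The killed operator $\one_{x<0}P$ is obtained by omitting the index $*$. Its leading minors are Hankel determinants, up to factorials. The same argument shows that its eigenvalues of modulus larger than $|\gamma|^{k+1/2}$ are $\gamma^m(h_m+o(1))$, $0\le m\le k$, where
\[
h_m(b)=\frac1{m!}\ \min_{q\text{ monic},\ \deg q=m}\ \int_{-\infty}^0q(y)^2\varphi(y-b)\,dy>0 .
\]

\begin{lemma}\label{lem:one}
For $N=1$ and $k\ge0$, none of $\delta_k$, $\partial_b\kappa_k$ and $\kappa_k-h_k$ vanishes identically. The functions $\kappa_*,\kappa_0,\kappa_1,\dots$ are pairwise nonproportional.
\end{lemma}

\begin{proof}
Let $F_k=f_*-q_k\one_{x<0}$, where the polynomial $q_k$ of degree at most $k$ is chosen so that $\mu_0(F_k)=\dots=\mu_k(F_k)=0$. It does not depend on $w$. Taking a Schur complement gives
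\[
\delta_k=h_0\cdots h_k\,\sigma_k,\qquad\sigma_k=\int F_k(y)\,\varphi(y-b-w)\,dy .
\]
So $\kappa_k=h_k\sigma_k/\sigma_{k-1}$, with $\sigma_{-1}=1$. As $w\to+\infty$ we have $\sigma_k\to1$. Hence $\delta_k\not\equiv0$ and $\kappa_k\to h_k(b)$.

The substitution $y=-u/b$ shows that $h_k(b)$ is asymptotic to a positive constant times $b^{-2k-1}\varphi(b)$ as $b\to+\infty$. So $1,h_0,h_1,\dots$ are pairwise nonproportional. This gives the last assertion and $\partial_b\kappa_k\not\equiv0$.

It remains to see that $\sigma_k\not\equiv\sigma_{k-1}$. For $k=0$, note that $\sigma_0=0$ at $w=0$. For $k\ge1$, equality would give $F_k=F_{k-1}$, since Gaussian convolution is injective. Then $F_{k-1}$ would be orthogonal, for the weight $\varphi(y-b)$, to all polynomials of degree at most $k$. But it is nonzero and changes sign at most $k$ times.
\end{proof}

\subsubsection{An uncoupled network}

\begin{lemma}\label{lem:p0}
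There is a real $p^0$ with zero off-diagonal weights such that $\delta_k(p^0)\ne0$ for all $k$, and such that for each $k$ the following holds at $(\gamma,p^0)$ for all small $\gamma\ne0$.
\begin{itemize}
\item[(a)] The eigenvalues of modulus larger than $|\gamma|^{k+1/2}$ are the products $\lambda_\alpha=\prod_i\lambda_{\alpha_i}(b_i,w_{ii})$ with $|\alpha|\le k$, and they are simple. The same holds for every subset of the neurons.
\item[(b)] For each isolated neuron and $0\le m\le k$, the left and right eigenvectors $l_m$, $r_m$ of $\lambda_m$ satisfy $l_m(\omega)\ne0$ and $\pi(\omega r_m)\ne0$. Moreover $\partial_b\lambda_m\ne0$.
\item[(c)] For each isolated neuron, $\partial_b^q\,\pi(\omega)\ne0$ for $0\le q\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
At $\gamma=0$ the rate of an isolated neuron is $\Phi(b)/(\Phi(b)+\Phi(-b-w))$. It is bounded and nonconstant in $b$, so none of its $b$-derivatives vanishes identically. By Lemma \ref{lem:one} we can choose $p^0$, outside countably many proper analytic subsets, with two properties. First, for each neuron these derivatives and all the $\delta_m$, $\partial_b\kappa_m$, $\kappa_m-h_m$ are nonzero. Second, the products $\prod_i\kappa_{\alpha_i}(b_i,w_{ii})$ are pairwise distinct. This gives (c) and $\partial_b\lambda_m\ne0$.

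At $p^0$ the matrix $M$ is the tensor product of the one-neuron matrices. For the order $*<0<1<\cdots$, each of these has nonzero leading minors, so it is the product of a lower and an upper triangular matrix with nonzero diagonals. The set $S_k$ is downward closed for the product order. Hence $M_{S_k}$ inherits such a factorization, and $\delta_k(p^0)\ne0$. The $\#S_k$ products $\lambda_\alpha$ are eigenvalues, and they are distinct for small $\gamma$ by \eqref{eq:lam}. Lemma \ref{lem:level} now gives (a).

For an isolated neuron, $Pf$ is constant on $[0,\infty)$ for every $f$. If $\pi(\omega r_m)=0$, then $r_m$ vanishes there and is an eigenvector of $\one_{x<0}P$. If $l_m(\omega)=0$, then $l_m$ is a left eigenvector of $\one_{x<0}P$. Both are impossible for small $\gamma$ because $\kappa_m\ne h_m$. This gives (b).
\end{proof}

\subsection{Resonances propagate along trees}

Fix $k$ and $\gamma$ as in Lemma \ref{lem:p0}, and $\alpha$ with $|\alpha|\le k$. For $p$ near $p^0$, the eigenvalue $\lambda_\alpha$, its eigenvectors $l$ and $r$, normalized by $l(r)=1$, and the invariant functional $\pi$ can be chosen holomorphic in $p$.

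\begin{lemma}\label{lem:tree}
If every neuron has a path to the neuron $o$, then neither $l(\omega_o)$ nor $\pi(\omega_or)$ vanishes identically near $p^0$.
\end{lemma}

\begin{proof}
Set all off-diagonal weights to zero except those of a spanning tree directed towards $o$. We argue by induction on the size of the tree.

\medskip\noindent\emph{Reduction.}
Removing $o$ leaves subtrees, whose roots $c$ feed $o$ with weights $\varepsilon_c=w_{oc}$. If $\alpha$ equals $*$ throughout one of them, put $\varepsilon_c=0$. That subtree then factors out of both quantities and can be discarded. Let $\mathcal C$ be the set of remaining roots. If $\mathcal C$ is empty, Lemma \ref{lem:p0}(b),(c) gives the result.

For $c\in\mathcal C$, let $\Lambda_c,l_c,r_c,\pi_c$ be the data of the subtree of $c$, as functions of its own parameters. By Lemma \ref{lem:p0}, $\Lambda_c$ is nonconstant and differs from $0$ and $1$. In particular
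\begin{equation}\label{eq:orth}
l_c(1)=0,\qquad\pi_c(r_c)=0 .
\end{equation}
By induction, $A_c=l_c(\omega_c)$ and $\tilde A_c=\Lambda_c\,\pi_c(\omega_cr_c)$ are not identically zero. We work where they are nonzero. For $S\subset\mathcal C$, let $\Lambda_S$, $A_S$, $\tilde A_S$ be the products over $S$.

Let $P_o$ be the operator of the isolated neuron $o$, with data $\lambda,l_o,r_o,\pi_o$, and let $P_o^{(s)}=\partial_b^sP_o$. A superscript $S$ denotes the coefficient of $\prod_{c\in S}\varepsilon_c$ in the Taylor series at $\varepsilon=0$. Since the coupling replaces $b_o$ by $b_o+\sum_c\varepsilon_c\omega_c$,
\[
P^R=P_o^{(\#R)}\otimes\bigotimes_{c\in R}\omega_cP_c\otimes\bigotimes_{c\notin R}P_c .
\]

\medskip\noindent\emph{Recursions.}
For $c\notin S$, the coefficients $l^S$, $r^S$, $\pi^S$ contain $l_c$, $r_c$, $\pi_c$ as tensor factors. Remove these factors. For $c\in S$, pair the variable of subtree $c$ with $1$ in $l^S$, with $\pi_c$ in $r^S$, and with $r_c$ in $\pi^S$. This leaves objects on the neuron $o$ alone, which we write as $A_S\,x_S$, $\tilde A_S\,y_S$ and $\tilde A_S\,u_S$. Thus $x_\emptyset=l_o$, $y_\emptyset=r_o$ and $u_\emptyset=\pi_o$.

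Take the coefficient $S$ in the equations $lP=\lambda_\alpha l$, $Pr=\lambda_\alpha r$ and $\pi P=\pi$, and apply the same pairings. All terms containing a derivative of $\lambda_\alpha$ vanish by \eqref{eq:orth}. With sums over nonempty $R\subset S$, we obtain
\begin{align*}
x_S\,(\lambda\Lambda_S-P_o)&=\sum_Rx_{S\setminus R}\,P_o^{(\#R)},\\
(\lambda\Lambda_S-P_o)\,y_S&=\sum_RP_o^{(\#R)}\,y_{S\setminus R},\\
u_S\,(1-\Lambda_SP_o)&=\sum_R\Lambda_{S\setminus R}\,u_{S\setminus R}\,P_o^{(\#R)} .
\end{align*}
These equations express $x_S,y_S,u_S$ as meromorphic functions of the nonzero complex variables $\Lambda_c$. The coefficients of $\prod_{c\in\mathcal C}\varepsilon_c$ in $l(\omega_o)$ and $\pi(\omega_or)$ are $A_{\mathcal C}\,\chi$ and $\tilde A_{\mathcal C}\,\tilde\chi$, where
\[
\chi=x_{\mathcal C}(\omega_o),\qquad\tilde\chi=\sum_{S\subset\mathcal C}u_S(\omega_o\,y_{\mathcal C\setminus S}).
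\]
The $\Lambda_c$ are nonconstant holomorphic functions of disjoint sets of parameters, so together they define an open map. It suffices to show that the meromorphic functions $\chi$ and $\tilde\chi$ are not identically zero.

\medskip\noindent\emph{Nonvanishing.}
Put $\Lambda_c=1+t$ for all $c$, let $t\to0$, and write $q=\#\mathcal C$. Since $P_o^{(s)}1=0$ for $s\ge1$, the right side of the equation for $u_S$ annihilates $1$. On such functionals $1-P_o$ is invertible. So $u_S$ is regular at $t=0$. Differentiating $\pi_oP_o=\pi_o$ shows that its value there is $\partial_b^{\#S}\pi_o$.

If $\alpha_o=*$, the same holds for $x_S$, and $y_S=0$ for $S\ne\emptyset$. Then $\chi$ and $\tilde\chi$ both tend to $\partial_b^q\pi_o(\omega_o)$, which is nonzero by Lemma \ref{lem:p0}(c).

If $\alpha_o\ne*$, then $(\lambda\Lambda_S-P_o)^{-1}=\frac{r_o\otimes l_o}{\#S\,\lambda t}+O(1)$, and $l_o(P_o^{(1)}r_o)=\partial_b\lambda$. Induction on $\#S$ gives
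\[
x_S=\Bigl(\frac{\partial_b\lambda}{\lambda t}\Bigr)^{\#S}\bigl(l_o+O(t)\bigr),\qquad y_S=\Bigl(\frac{\partial_b\lambda}{\lambda t}\Bigr)^{\#S}\bigl(r_o+O(t)\bigr).
\]
The coefficients of $t^{-q}$ in $\chi$ and $\tilde\chi$ are $(\partial_b\lambda/\lambda)^q$ times $l_o(\omega_o)$ and $\pi_o(\omega_or_o)$. They are nonzero by Lemma \ref{lem:p0}(b).
\end{proof}

\subsection{One correlation function contains all the resonances}

\begin{theorem}\label{thm:vis}
Let $(G,i,j)$ be admissible. For almost every $\eta\in\Theta_G$, the poles of the meromorphic continuation of $\sum_{n\ge0}C_{ij}(n)z^n$ are exactly the inverses of the resonances other than $1$. The order of each pole is the multiplicity of the resonance.
\end{theorem}

\begin{proof}
It suffices to treat $\gamma<\gamma_*$ for each fixed $\gamma_*$. Let $O=\Delta\times\C^{d-1}$. The operator $\mathrm{Adj}(z)=D(\eta,z)(1-zP)^{-1}$ extends holomorphically to $O\times\C$ \cite{simon}. With $\mu$ the standard Gaussian law, put
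\[
A(\eta,z)=\bigl(\mu\,\mathrm{Adj}(1)\bigr)\bigl(\omega_i\,\mathrm{Adj}(z)\,\omega_j\bigr).
\]
Wherever the eigenvalue $1$ is simple, $\mu\,\mathrm{Adj}(1)$ is a nonzero multiple of $\pi$. There $A/D$ is a nonzero multiple of
\begin{equation}\label{eq:res}
\pi\bigl(\omega_i(1-zP)^{-1}\omega_j\bigr)=\sum_{n\ge0}C_{ij}(n)z^n+\frac{\pi(\omega_i)\pi(\omega_j)}{1-z}.
\end{equation}
We must show that for almost every real $\eta$ the functions $A$ and $D$ have no common zero.

If the analytic set $\{A=D=0\}$ has dimension less than $d$, its projection to $O$ lies in countably many complex submanifolds of positive codimension. These meet $\R^d$ in a null set, and we are done. Suppose instead that it contains an irreducible hypersurface $Y$ of $O\times\C$.

Since $D(\eta,0)=1$, the fibres of $Y$ over $O$ are discrete and avoid $z=0$. By Weierstrass preparation, the projection $Y\to O$ is open. Put
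\[
\rho(\eta)=\max\{|z|^{-1}:(\eta,z)\in Y\},
\]
with $\rho=0$ if the fibre is empty. The complement of $Y$ is pseudoconvex, and $1/\rho(\eta)$ is the distance from $(\eta,0)$ to its boundary in the $z$ direction. So $\log\rho$ is plurisubharmonic by Hartogs' theorem \cite[\S2.6]{hormander}.

No $\delta_k$ vanishes identically, by Lemma \ref{lem:p0}. We can thus choose a point $(\gamma^1,p^1)$ in the projection of $Y$ with $\delta_k(p^1)\ne0$ for all $k$. The function $\log\rho(\cdot,p^1)$ is subharmonic on $\Delta$ and not identically $-\infty$. Its maximum on the circle $|\gamma|=t$ is a finite convex function of $\log t$, so it is bounded below by an affine function of $\log t$. Hence there are an integer $k$ and nonzero $\gamma_n\to0$ with
\[
\rho(\gamma_n,p^1)>|\gamma_n|^{k+1/2}.
\]

Join $p^1$ to $p^0$ by a path on which $\delta_k\ne0$, and fix a large $n$. Consider the points $p$ of the path for which the fibre of $Y$ over $(\gamma_n,p)$ meets the disc $|z|<|\gamma_n|^{-k-1/2}$. This set contains $p^1$. It is open because the projection is open. It is closed because, by Lemma \ref{lem:level}, $Y$ does not meet the boundary circle. So it contains $p^0$.

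By Lemma \ref{lem:p0}(a), $Y$ passes through a point $(\gamma_n,p^0,1/\lambda_\alpha)$ with $|\alpha|\le k$, at which $D$ has a simple zero. Near this point $Y$ is the graph of $1/\lambda_\alpha$, and $A$ vanishes on it. So the residue of \eqref{eq:res} at $1/\lambda_\alpha$ vanishes identically, that is,
\[
\pi(\omega_ir)\,l(\omega_j)\equiv0\quad\text{near }p^0 .
\]
By Lemma \ref{lem:tree}, with $o=i$ and $o=j$, both factors are nonzero holomorphic germs. This is a contradiction.
\end{proof}

\subsection{Consequences}

\subsubsection{One correlation function determines the network}

\begin{theorem}\label{thm:corr}
Let $(G,i,j)$ be admissible. For almost every $\eta\in\Theta_G$ the following holds. Let $(G',i',j')$ be admissible with $d(G')\le d(G)$, and let $\eta'\in\Theta_{G'}$ satisfy
\[
C_{i'j'}(n;\eta')=C_{ij}(n;\eta)\qquad\text{for all sufficiently large }n .
\]
Then $\eta'$ is a relabelling of $\eta$. In particular the two stationary raster plots have the same law, up to the numbering of the neurons.
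\end{theorem}

\begin{proof}
Fix $n_0$ and attach to each admissible triple the sequence $F=(C_{ij}(n))_{n\ge n_0}$. Let $g$ be an analytic diffeomorphism between connected open sets with $F'\circ g=F$. For almost every $\eta$ in its domain, Theorem \ref{thm:vis} applies to both $\eta$ and $g(\eta)$. Their generating functions differ by a polynomial, so they have the same resonances. Thus $T_n\circ g=T_n$ almost everywhere, hence everywhere, and $g$ is a relabelling by Proposition \ref{prop:rig}. Apply Lemma \ref{lem:gen} and take the union of the exceptional sets over $n_0$.
\end{proof}

\noindent\textbf{Comments.} For $i'=j'$, admissibility of the competitor is no restriction. Deleting the neurons with no path to $i'$ does not change its spike train and only lowers $d(G')$. So, for almost every network in which all neurons have a path to $i$, the power spectrum of neuron $i$ has a unique explanation with the fewest parameters, and it is the true one.

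\subsubsection{Finitely many lags suffice}

\begin{corollary}
Let $(G,i,j)$ be admissible and let $\mathcal K\subset\Theta_G$ be a compact box. There is an integer $n_1$ such that the following holds for almost every $\eta\in\mathcal K$. Record neurons $i$ and $j$ for $T$ steps in the stationary regime. Let $\hat\eta_T\in\mathcal K$ be a least squares fit of $C_{ij}(0),\dots,C_{ij}(n_1)$ to their empirical values. Then the distance from $\hat\eta_T$ to the set of relabellings of $\eta$ tends to $0$ almost surely, and is $O(T^{-1/2})$ in probability.
\end{corollary}

\begin{proof}
The ring of germs of analytic functions along $\mathcal K\times\mathcal K$ is Noetherian \cite{frisch}. So there is an $n_1$ such that, for two networks in $\mathcal K$, equality of $C_{ij}(n)$ for $n\le n_1$ implies equality for all $n$. By Lemma \ref{lem:gen}(a), we may enlarge $n_1$ so that $\mathbf C=(C_{ij}(n))_{n\le n_1}$ is an immersion outside a null set.

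For almost every $\eta$, the fibre of $\mathbf C$ through $\eta$ in $\mathcal K$ then consists of relabellings, by Theorem \ref{thm:corr}, and $\mathbf C$ is an immersion at each of them. By compactness, the distance from any $\eta'\in\mathcal K$ to this fibre is at most a constant times $|\mathbf C(\eta')-\mathbf C(\eta)|$. For $\eta'=\hat\eta_T$, the latter is at most twice the error of the empirical covariances. That error tends to $0$ almost surely by ergodicity. It is $O(T^{-1/2})$ in probability because $P$ has a spectral gap.
\end{proof}

\section{Discussion and conclusion}

Whether pairwise correlations suffice can mean two things. The first is whether the maximum entropy distribution constrained by pairs is close to the true one, which is the question discussed in \cite{cessac,roudi}. The second is whether pairs determine the true distribution when it is known to come from a network. For the model \eqref{eq:V}, under the hypotheses of Theorem \ref{thm:corr}, a single pair does. Only the decay rates and frequencies of its correlation function are needed.

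\subsection{The role of the leak}

Theorems \ref{thm:spec} and \ref{thm:corr} fail at $\gamma=0$. There, replacing $v_l$ by $-v_l$ exchanges the spikes and silences of neuron $l$. It gives another network of the form \eqref{eq:v}, in which the off-diagonal weights into and out of $l$ have changed sign. The resonances and the spike trains of all other neurons are unchanged. The memory carried by the leak, and erased by the reset, is what distinguishes a hidden excitatory synapse from an inhibitory one.

\subsection{Exceptional networks}

An exceptional set is necessary in Theorem \ref{thm:corr}, since an unrecorded neuron whose outgoing weights vanish leaves no trace in the recording. We do not know whether one is necessary in Theorem \ref{thm:spec}. Nor have we excluded that a typical network is isospectral to an exceptional network with more parameters and a different structure.

Sparsity and sign constraints on the weights are covered, because the graph is arbitrary and strict sign constraints are open. Families defined by equalities between parameters are not covered. This includes symmetric weights, and $W_{ii}=0$ with a common threshold.

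\subsection{Precision and other models}

The constants in the corollary are not effective. Distant synapses act through resonances of small amplitude, and we expect the required recording time to grow very quickly with $N$. Quantitative bounds remain open. So do the extensions to neuron dependent leak rates and to conductance based models with electrical synapses \cite{cofre13}.

\begin{thebibliography}{99}

\bibitem{albertini} F.~Albertini and E.~D. Sontag. For neural networks, function determines form. \emph{Neural Networks}, 6:975--990, 1993.

\bibitem{allman} E.~S. Allman, C.~Matias, and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.}, 37:3099--3132, 2009.

\bibitem{ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.

\bibitem{bcfn} D.~Bl\'azquez-Sanz, G.~Casale, J.~Freitag, and J.~Nagloo. A differential approach to Ax--Schanuel, I. arXiv:2102.03384.

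\bibitem{brinkman} B.~A.~W. Brinkman, F.~Rieke, E.~Shea-Brown, and M.~A. Buice. Predicting how and when hidden neurons skew measured synaptic interactions. \emph{PLoS Comput. Biol.}, 14:e1006490, 2018.

\bibitem{cessac} B.~Cessac. A discrete time neural network model with spiking neurons II. Dynamics with noise. \emph{J. Math. Biol.}, 62:863--900, 2011. arXiv:1002.3275.

\bibitem{ampuero} B.~Cessac, I.~Ampuero, and R.~Cofr\'e. Linear response for spiking neuronal networks with unbounded memory. arXiv:1704.05344.

\bibitem{charitat} P.~Charitat, S.~Geffray, and C.~Pouzat. Simulation based inference of a simple neural network structure. arXiv:2604.18599, 2026.

\bibitem{cofre13} R.~Cofr\'e and B.~Cessac. Dynamics and spike trains statistics in conductance-based Integrate-and-Fire neural networks with chemical and electric synapses. \emph{Chaos Solitons Fractals}, 50:13--31, 2013.

\bibitem{cofre14} R.~Cofr\'e and B.~Cessac. Exact computation of the maximum-entropy potential of spiking neural-network models. \emph{Phys. Rev. E}, 89:052117, 2014.

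\bibitem{review} R.~Cofr\'e, C.~Maldonado, and B.~Cessac. Thermodynamic formalism in neuronal dynamics and spike train statistics. \emph{Entropy}, 22:1330, 2020.

\bibitem{duarte} A.~Duarte, A.~Galves, E.~L\"ocherbach, and G.~Ost. Estimating the interaction graph of stochastic neural dynamics. \emph{Bernoulli}, 25:771--792, 2019.

\bibitem{fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana}, 10:507--555, 1994.

\bibitem{frisch} J.~Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. \emph{Invent. Math.}, 4:118--138, 1967.

\bibitem{hormander} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, third edition, 1990.

\bibitem{kac} M.~Kac. Can one hear the shape of a drum? \emph{Amer. Math. Monthly}, 73:1--23, 1966.

\bibitem{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

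\bibitem{marre} O.~Marre, S.~El~Boustani, Y.~Fr\'egnac, and A.~Destexhe. Prediction of spatiotemporal patterns of neural activity from pairwise correlations. \emph{Phys. Rev. Lett.}, 102:138101, 2009.

\bibitem{paninski} L.~Paninski, J.~W. Pillow, and E.~P. Simoncelli. Maximum likelihood estimation of a stochastic integrate-and-fire neural encoding model. \emph{Neural Comput.}, 16:2533--2561, 2004.

\bibitem{petrie} T.~Petrie. Probabilistic functions of finite state Markov chains. \emph{Ann. Math. Statist.}, 40:97--115, 1969.

\bibitem{pollicott} M.~Pollicott. On the rate of mixing of Axiom A flows. \emph{Invent. Math.}, 81:413--426, 1985.

\bibitem{roudi} Y.~Roudi, S.~Nirenberg, and P.~E. Latham. Pairwise maximum entropy models for studying large biological systems: when they can work and when they can't. \emph{PLoS Comput. Biol.}, 5:e1000380, 2009.

\bibitem{ruelle} D.~Ruelle. Resonances of chaotic dynamical systems. \emph{Phys. Rev. Lett.}, 56:405--407, 1986.

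\bibitem{schaefer} H.~H. Schaefer. \emph{Banach Lattices and Positive Operators}. Springer, 1974.

\bibitem{schneidman} E.~Schneidman, M.~J. Berry, R.~Segev, and W.~Bialek. Weak pairwise correlations imply strongly correlated network states in a neural population. \emph{Nature}, 440:1007--1012, 2006.

\bibitem{serre} J.-P. Serre. Endomorphismes compl\`etement continus des espaces de Banach $p$-adiques. \emph{Publ. Math. IH\'ES}, 12:69--85, 1962.

\bibitem{simon} B.~Simon. \emph{Trace Ideals and Their Applications}. American Mathematical Society, second edition, 2005.

\bibitem{soula} H.~Soula, G.~Beslon, and O.~Mazet. Spontaneous dynamics of asymmetric random recurrent spiking neural networks. \emph{Neural Comput.}, 18:60--79, 2006.

\bibitem{tyrcha} J.~Tyrcha and J.~Hertz. Network inference with hidden units. arXiv:1301.7274.

\bibitem{wakhloo} A.~J. Wakhloo and S.~Mizera. Connectivity from activity in spiking neural networks. arXiv:2611.21592, 2026.

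\bibitem{wolpert} S.~Wolpert. The length spectra as moduli for compact Riemann surfaces. \emph{Ann. of Math.}, 109:323--351, 1979.

\end{thebibliography}

\end{document}
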